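# Regret Bounds for Low-Rank MDPs Without Regularity Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for low-rank MDPs usually assume bounds on the norms of the features and of the unknown parameters. We ask what it costs to drop these assumptions when the learner sees features only at the states it visits. Let $d$ be the dimension, $H$ the horizon and $K$ the number of episodes. With i.i.d. initial states, a polynomial-time reduction removes all norm bounds from any algorithm and adds only $\widetilde O(d^4H^4K^{1/3})$ to its regret. This attains the minimax rate $\widetilde\Theta(dH^{3/2}\sqrt K)$, whereas the best previous norm-independent bound we know of is $\widetilde O(d^{5/2}H^2\sqrt K)$. With arbitrary initial states and norm bounds at the first step only, the optimal dependence on the dimension rises from $d$ to $d^{3/2}$. With arbitrary initial states and no norm bounds, the regret is linear already for $d=3$.

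## 1 Introduction

Low-rank dynamics allow efficient exploration in large state spaces, by optimism (Jin et al., 2020) or by randomization (Zanette et al., 2020). The minimax regret is $\widetilde\Theta(dH^{3/2}\sqrt K)$ (He et al., 2023; Zhou et al., 2021). These results also need the factorization to be well scaled.

Zanette et al. (2020) make this requirement explicit through constants $L_\phi,L_r,L_\psi$, which bound the features, the reward parameter and the transition factor. The noise level and the regret of their algorithm, OPT-RLSVI, grow with $L_\phi(3HL_\psi+L_r)$. Yet the constants describe a coordinate system rather than the MDP, and two of them concern unknown quantities. The proof outline of that paper uses no regularization, and its default value function already handles features that the data cannot interpret. Are the constants needed, and what is the price of doing without them?

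A learner that could search the whole state space could normalize the features with an optimal design (see Lattimore et al., 2020). In a large MDP this search is infeasible, and the low-rank model may hold only on an unknown set of reachable states. The learner must then find the scale of the features from its own trajectories.

In online regression with arbitrary covariates, scale-invariant guarantees are impossible beyond dimension one (Chen et al., 2026). For MDPs, the closest result is a recent paper on constrained linear MDPs (arXiv:2612.37497). Its $\widetilde O(d^{5/2}H^2\sqrt K)$ bound does not depend on the norm of the transition factor.

In this paper we show that the price depends on how episodes start. The table gives leading terms up to logarithms, for known rewards.

| Initial states | Norm bounds assumed | Lower bound | Upper bound |
|---|---|---|---|
| i.i.d. | none | $dH^{3/2}\sqrt K$ | $dH^{3/2}\sqrt K$ |
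| arbitrary | first step only | $d^{3/2}H^{3/2}\sqrt K$ | $d^{3/2}H^2\sqrt K$ |
| arbitrary | none | $K$ | $HK$ (trivial) |

The first lower bound is the standard one. The two nontrivial upper bounds come from polynomial-time reductions, which also apply to OPT-RLSVI with unknown rewards.

## 2 Preliminaries

We consider an MDP $M$ with horizon $H$, a measurable state space $\mathcal S$ that may depend on the step, and a finite set $\mathcal A$ of $A$ actions. The rewards $r_t(s,a)\in[0,1]$ are deterministic. We write $\mathbb P_tf(s,a)$ for the mean of $f$ under $\mathbb P_t(\cdot\mid s,a)$. The values $V^\pi_t,V^\star_t,Q^\star_t$ are defined as usual, and $\pi^\star$ is greedy for $Q^\star$.

**Assumption 1 (Low rank).** For each $t\in[H]$ there are a map $\phi_t:\mathcal S\times\mathcal A\to\mathbb R^d$, a vector $\theta^r_t\in\mathbb R^d$ and a vector $\psi_t$ of $d$ finite signed measures such that
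$$r_t(s,a)=\phi_t(s,a)^\top\theta_t^r,\qquad \mathbb P_t(\cdot\mid s,a)=\phi_t(s,a)^\top\psi_t(\cdot).$$

**The learning problem.** On reaching $s$ at step $t$, the learner sees $\phi_t(s,a)$ for every $a$. It has no other access to the features. We say that rewards are *known* if it also sees $r_t(s,a)$ for every $a$. Otherwise it sees only the reward of the action played. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_{1k}).$$
The notation $\widetilde O$ hides logarithms of $d,H,K,1/\delta$ and of nothing else.

**Normalized MDPs.** Step $t$ is *normalized in dimension $D$* if its features lie in $\mathbb R^D$ and
$$\|\phi_t(s,a)\|_2\le1,\qquad \|\theta_t^r\|_2\le\sqrt D,\qquad \big\||\psi_t|(\mathcal S)\big\|_2\le\sqrt D,$$
where $|\psi_t|(\mathcal S)$ is the vector of total variations. This gives $L_\phi=1$ and $L_r,L_\psi\le D$. An MDP is normalized if all its steps are.

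Set $m=\lceil4d\log_2(2d)\rceil$. Let BASE be an algorithm with the access above whose regret on every normalized MDP of dimension $m+1$ is at most $R(K,\delta)$ with probability $1-\delta$. We use two published examples, both running in polynomial time and allowing arbitrary initial states.

- OPT-RLSVI has $R=\widetilde O(d^2H^{5/2}\sqrt K+d^4H^5)$ with unknown rewards (Zanette et al., 2020).
- LSVI-UCB++ has $R=\widetilde O(dH^{3/2}\sqrt K+d^7H^8)$ with known rewards (He et al., 2023).

**Definition 1 (Core).** A *core* for step $t$ is a list of at most $m$ pairs $(s^j,a^j)$. A state $s$ is *known* if, for every $a$, there is $x\in\mathbb R^m$ with
$$\phi_t(s,a)=\sum_jx_j\,\phi_t(s^j,a^j),\qquad\|x\|_2\le1.$$
We write $x_t(s,a)$ for the solution of least norm. All other states are *novel*.

Given cores for all steps, define $M^-$ and $M^+$ to agree with $M$ at known states. From a novel state they move to an absorbing state $\bot$. At novel states and at $\bot$ the reward is $0$ in $M^-$ and $1$ in $M^+$. Thus $M^+$ assigns a novel state the default value $H-t+1$ of OPT-RLSVI, in the tradition of R-max (Brafman and Tennenholtz, 2002).

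**Proposition 1.** $M^-$ and $M^+$ are normalized in dimension $m+1$. If $p^\pi(s)$ is the probability that $\pi$, started at $s$, meets a novel state, then
$$V_1^{\pi,-}\le V_1^\pi\le V_1^{\pi,+}\le V_1^{\pi,-}+Hp^\pi.\tag{1}$$

*Proof.* Use the feature $(x_t(s,a),0)$ at known states and $e_{m+1}$ elsewhere. At a known state, Assumption 1 gives
$$\mathbb P_t(\cdot\mid s,a)=\sum_jx_j\mathbb P_t(\cdot\mid s^j,a^j),\qquad r_t(s,a)=\sum_jx_jr_t(s^j,a^j).$$
So each coordinate of the new transition factor is a probability measure or zero, and each reward coordinate lies in $[0,1]$. The three processes coincide until the first novel state, which proves (1). ∎

To run BASE on $M^\pm$, we show it the real trajectory up to the first novel state and simulate the rest. The real episode is finished arbitrarily.

## 3 Algorithm

**Building a core.** Given finitely many states, the procedure CORE starts from an empty list and runs two loops.

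1. While some input feature lies outside the span of the list, append the pair whose feature is farthest from that span.
2. While some input state is novel, append that state with the action whose least-norm coefficient vector is longest.

Ties between actions are broken in a fixed order. This is a variant of the greedy construction of Kumar and Yıldırım (2005).

**The issue of rare states.** A core built from $N$ episodes can miss states of probability about $1/N$, and ignoring them costs about $K/N$. If each of the $N$ episodes has constant regret, the best trade-off is $\mathrm{poly}(d,H)\sqrt K$, which can exceed the regret of BASE. We therefore need episodes whose total regret is of order $\sqrt N$ and which cover the optimal policy up to probability of order $1/N$.

**Weighted least squares for fast coverage.** The algorithm works in *runs*. During a run, the cores and the sets $\mathcal A_t(s)$ of surviving actions are fixed. Index the episodes of a run by $k$, and let $x_{tk},w_{tk}$ denote values at the pair played. Starting from $\Sigma_{t1}=I$, set
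$$w_{tk}(s,a)=\|x_t(s,a)\|_{\Sigma_{tk}^{-1}},\qquad \Sigma_{t,k+1}=\Sigma_{tk}+\frac{x_{tk}x_{tk}^\top}{w_{tk}},$$
$$\widehat{\mathbb P}_{tk}f(s,a)=x_t(s,a)^\top\Sigma_{tk}^{-1}\sum_{i<k}\frac{x_{ti}}{w_{ti}}f(s_{t+1,i}).$$
Define $\widehat r_{tk}$ in the same way from the observed rewards. The $w_{tk}$ are online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023). He et al. (2022) use similar weights against corruption.

As in reward-free exploration (Wang et al., 2020), the agent maximizes its uncertainty. Let $W_{H+1,k}=0$, let $W_{tk}=1$ at novel states, and at known states let
$$W_{tk}(s)=\max_{a\in\mathcal A_t(s)}\Big[\widehat{\mathbb P}_{tk}W_{t+1,k}(s,a)+2\beta w_{tk}(s,a)\Big]_{[0,1]}.\tag{2}$$
The brackets denote clipping. The parameter $\beta$, and $\kappa_n$ below, are set in Appendix A.

**Pruning for low regret.** Suppose a run has played $n$ episodes without a novel state. Take $k=n+1$ and drop this index. Let $\overline V_{H+1}=\underline V_{H+1}=0$. At novel states put $\overline Q_t=H$ and $\underline Q_t=0$. At known states put
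$$\overline Q_t=\big[\widehat r_t+\widehat{\mathbb P}_t\overline V_{t+1}+\kappa_nw_t\big]_{[0,H]},\qquad \underline Q_t=\big[\widehat r_t+\widehat{\mathbb P}_t\underline V_{t+1}-\kappa_nw_t\big]_{[0,H]}.$$
Here $\overline V_t,\underline V_t$ are the maxima of $\overline Q_t,\underline Q_t$ over $\mathcal A_t(s)$. Following the action elimination of Even-Dar et al. (2006), we update
$$\mathcal A_t(s)\leftarrow\{a\in\mathcal A_t(s):\overline Q_t(s,a)\ge\underline V_t(s)\},\tag{3}$$
unless this would empty the set.

> **Algorithm 1 (i.i.d. initial states).** Start with empty cores and $\mathcal A_t(s)=\mathcal A$. Let $N$ be the power of two in $[K^{2/3},2K^{2/3})$. Stop as soon as $K$ episodes have been played.
>
> 1. For $n=1,2,4,\dots,N$:
>    - (a) Start a run with no regression data. Play greedily for (2), using any surviving action at novel states.
>    - (b) If an episode meets a novel state, finish it. Rebuild each core from all states seen so far at its step, and return to (a).
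>    - (c) Once the run has $n$ episodes without a novel state, call it *complete* and prune by (3).
> 2. Run BASE on $M^-$, with the last cores and all actions.

**Arbitrary initial states.** An adversary can withhold part of the state space, so no initial phase suffices. We use the optimistic default instead, and rebuild only after $m$ novel states. The delay saves a factor of $m$ in the number of restarts.

> **Algorithm 2 (arbitrary initial states, normalized first step).** At step 1, treat all states as known and keep the given features, padded with zeros. Start with empty cores at the other steps, and run BASE on $M^+$ with confidence parameter $\delta/K$. After each episode:
>
> 1. If a step has seen $m$ novel states since its last rebuild, rebuild its core from all states seen there and restart BASE.
> 2. Also restart BASE once it has run for $\lceil K/J\rceil$ episodes, where $J=\widetilde O(dH)$ is set in Appendix A.

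## 4 Main Results

**Theorem 1.** Under Assumption 1 with i.i.d. initial states, Algorithm 1 satisfies, with probability at least $1-2\delta$,
$$\mathrm{Regret}(K)\le R(K,\delta)+\widetilde O\big(d^4H^4K^{1/3}\big).$$
With known rewards and LSVI-UCB++, this is $\widetilde O\big(dH^{3/2}\sqrt K+\mathrm{poly}(d,H)\big)$.

**Theorem 2.** Under Assumption 1, suppose that step 1 is normalized in dimension $d$. For arbitrary, adaptively chosen initial states, Algorithm 2 satisfies, with probability at least $1-2\delta$,
$$\mathrm{Regret}(K)\le(2J+1)\,R\big(\lceil K/J\rceil,\delta/K\big)+\widetilde O(d^2H^2).$$
With known rewards and LSVI-UCB++, this is $\widetilde O\big(d^{3/2}H^2\sqrt K+\mathrm{poly}(d,H)\big)$.

**Theorem 3.** For every learner, even with known rewards, there are MDPs satisfying Assumption 1 and fixed sequences of initial states with the following properties.

- (a) For $d\ge5$, $H\ge3$ and $K\ge d^3H$, step 1 is normalized and the expected regret is $\Omega(d^{3/2}H^{3/2}\sqrt K)$.
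- (b) For $d=3$, $H=2$ and any $K$, the expected regret is at least $K/26$.

Both reductions use $\mathrm{poly}(d,H,A,K)$ real arithmetic operations, whatever the magnitude of the features (Appendix H).

**Comparison with Zanette et al. (2020).** With i.i.d. initial states and no misspecification, Theorem 1 gives OPT-RLSVI its leading term $\widetilde O(d^2H^2\sqrt T)$, where $T=HK$, with no condition on $L_\phi,L_r,L_\psi$. Their protocol allows arbitrary initial states. In that protocol, our results show that $\sqrt K$ regret needs the constants at the first step and at no other.

**Comparison with arXiv:2612.37497.** That paper rebuilds a basis from observed features and restarts its regressions when the basis changes. We use the same device and claim no priority for it. For unconstrained regret, Theorem 1 improves its leading term by $d^{3/2}\sqrt H$, which is the most possible up to logarithms. Its result also handles constraints and has no additive polynomial term, so ours is better only for large $K$.

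**Comparison with Chen et al. (2026).** Theorem 3(b) is the analogue for decision making of their impossibility result for regression. Theorems 2 and 3(a) show that low-rank dynamics reduce this obstruction to a factor of $\sqrt d$ for fixed $H$, and that this factor is unavoidable.

## 5 Proof Outline

### 5.1 Novel states are rare

The possible laws of the state at step $t\ge2$ lie in a $d$-dimensional space, and a core is determined by at most $m$ observed states. A compression argument shows that the current novel set has total mass $\widetilde O(m)$ under all past laws. A potential argument on the laws then bounds the number of novel states by $\widetilde O(dm)$ per step. Algorithm 2 therefore restarts $\widetilde O(dH)$ times, which gives Theorem 2.

### 5.2 Coverage at rate $1/n$

The weights $w_{tk}$ sum to $\widetilde O(m)$ over a run. The regression error for $W$ is governed by the sum of $W$ over past states, and that sum is governed by the sum of the weights. Closing this loop shows that $\beta$ need only grow logarithmically with $n$. After a complete run, every surviving policy meets a novel state with probability $\widetilde O(d^4H^2/n)$. Wagenmaker et al. (2022) obtain coverage at this rate in $n$ for normalized MDPs through first-order regret bounds.

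### 5.3 Regret at rate $\sqrt n$

The same data give confidence intervals for $Q^\star$ of average width $\mathrm{poly}(d,H)/\sqrt n$. Pruning keeps $\pi^\star$ and makes the next runs cheap. Balancing $\sqrt N$ against $K/N$ gives Theorem 1.

### 5.4 Lower bounds

We store independent hard problems in successive base-4 digits of one parameter. The features of problem $j$ subtract the earlier digits and magnify the $j$th. Rank $d$ lets the MDP keep about $d/2$ such problems apart. Presented in order, they cost $d\cdot d\sqrt{K/d}$. This combines the digit-revealing idea of Li et al. (2019) with a chain like that of Zhou et al. (2021).

## 6 Concluding Remarks

Regularity constants do not affect the minimax rate when episodes start at random, but they do when an adversary orders the initial states. Three questions remain. The bounds for arbitrary initial states differ by $\sqrt H$. The lower-order term in Theorem 1 is a large polynomial that we have not optimized. Finally, we treat exactly low-rank MDPs, and the price under misspecification is open.

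# Appendix

## A Notation

For sufficiently large absolute constants $c_0,c_1,c_2$, set
$$\iota=c_0\log\frac{2dHK}{\delta},\qquad\gamma=c_1m^2\iota,\qquad\beta=400\gamma Hm\iota,$$
$$\Gamma=32\beta Hm\iota,\qquad\kappa_n=H(\beta+\sqrt{\gamma n}),\qquad J=\lceil c_2dH\iota^2\rceil.$$
Thus $\gamma=\widetilde O(d^2)$, $\beta=\widetilde O(d^3H)$ and $\Gamma=\widetilde O(d^4H^2)$.

"With high probability" means with failure probability at most $\mathrm{poly}(H,K)e^{-\iota}$. Statements about a run are conditional on the history before it. There are at most $K$ runs, so for large $c_0$ all these statements hold together with probability $1-\delta$. Lemmas 6 and 7 are in Appendix I.

## B Cores

**Lemma 1.** CORE returns at most $m$ pairs and makes every input state known. Its output is determined by the ordered list of states that it selects.

*Proof.* Suppose the first loop selects $q\le d$ vectors, with Gram–Schmidt directions $u_j$ and residual lengths $\ell_j$. By the greedy choice, every input feature satisfies $|\langle\phi,u_j\rangle|\le\ell_j$. In the coordinates $\langle\phi,u_j\rangle/\ell_j$, all input features lie in $[-1,1]^q$, and the selected ones form a triangular matrix with unit diagonal.

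Let $\Lambda$ be the sum of $\phi\phi^\top$ over the list, in these coordinates. After the first loop, $\det\Lambda=1$. The least-norm coefficient vector of $\phi$ has squared length $\phi^\top\Lambda^{-1}\phi$, so each step of the second loop more than doubles $\det\Lambda$.

For a list of length $yq$, Hadamard's inequality gives $2^{yq-q}\le(yq)^q$, that is, $2^y\le2qy$. Since $y\le2^{y/2}$ for $y\ge4$, we get $y\le\max\{4,2\log_2(2q)\}$. So the list has at most $m$ entries.

The stopping rule makes all input states known. Finally, a selected state and the current list determine both the loop that applies and the selected action. ∎

## C Counting Novel States

**Lemma 2.** Fix $t\ge2$, or $t=1$ if initial states are i.i.d. Call episode $k\le K$ *regular* if:

- its step-$t$ core is chosen before the episode, and is empty or built by CORE from states among $s_{t1},\dots,s_{t,k-1}$;
- at most $m$ of these $k-1$ states are novel for that core.

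With high probability, at most $c_2dm\iota^2$ regular episodes have a novel state at step $t$.

*Proof.* Let $\mathcal O_k$ be the novel set if episode $k$ is regular, and the empty set otherwise. Let $\nu_k$ be the law of $s_{tk}$ given everything before it is drawn.

*A dominating measure.* All $\nu_k$ belong to the compact set of probability measures in a fixed linear space of dimension at most $d$. Choose from this set a basis $\mu_1,\dots,\mu_q$ of its span with maximal absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, $\nu_k=\sum_j\alpha_{kj}\mu_j$ with $|\alpha_{kj}|\le1$. Hence $\nu_k\le q\mu$, where $\mu=\frac1q\sum_j\mu_j$.

*Past mass of the novel set.* We combine sample compression (Littlestone and Warmuth, 1986) with the coupling of Haghtalab et al. (2021) and Block et al. (2022).

Give each episode $i$ an independent array of i.i.d. pairs $(z_{il},\xi_{il})\sim\mu\otimes\mathrm{Unif}[0,1]$. Let $s_{ti}$ be the first $z_{il}$ with $q\xi_{il}\le\frac{d\nu_i}{d\mu}(z_{il})$. This leaves the law of the process unchanged. With high probability every accepted index is at most $L=\lceil d\iota\rceil$.

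Fix a list of at most $m$ positions in $[K]\times[L]$. By Lemma 1, the states at these positions determine a core and its novel set $\mathcal O$. Reveal in advance the arrays of the at most $m$ episodes in the list. Then $\mathcal O$ is fixed, and in every other episode $s_{ti}$ still has conditional law $\nu_i$.

Apply Lemma 7(a) to those other episodes, and take a union bound over the at most $(KL+1)^m$ lists. For all lists and all $k$,
$$\sum_{i<k}\nu_i(\mathcal O)\le m+2\sum_{i<k}\mathbf 1\{s_{ti}\in\mathcal O\}+O(m\iota).$$
In a regular episode, $\mathcal O_k$ arises from one of these lists. Therefore $\sum_{i<k}\nu_i(\mathcal O_k)=O(m\iota)$ for every $k$.

*Current mass of the novel set.* Put $y_i=\alpha_i/\sqrt q$ and $u_k=\sqrt q\,(\mu_j(\mathcal O_k))_{j\le q}$. Then $\|y_i\|\le1$, $\|u_k\|\le q$ and $y_i^\top u_k=\nu_i(\mathcal O_k)$. Apply Lemma 6 to the $y_i$, with weights $w_k$ and matrices $\Sigma_k$:
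$$\nu_k(\mathcal O_k)\le w_k\|u_k\|_{\Sigma_k}\le w_k\Big(q+\sum_{i<k}\nu_i(\mathcal O_k)\Big)=O(m\iota)\,w_k.$$
Summing gives $\sum_k\nu_k(\mathcal O_k)=O(dm\iota^2)$. Lemma 7(a) converts this into the claimed count. ∎

## D Concentration

Fix a run with target length $n$. Let $\mathcal F_t$ consist of the functions that equal a constant in $\{0,1\}$ on novel states and, on known states, have the form
$$\max_{a\in\mathcal A_t(s)}\big[x_t(s,a)^\top\theta+\sigma\|x_t(s,a)\|_G\big]_{[0,1]}.$$
Here $\|\theta\|\le2n^2$, $0\preceq G\preceq I$ and $\sigma\in\{2\beta,\pm\kappa_n/H\}$. Let $\mathcal F_{H+1}=\{0\}$.

These classes are fixed when the run starts. Lemma 6 gives $\|x_{ti}/w_{ti}\|\le n$, so $\mathcal F_t$ contains $W_{tk}$, $\overline V_t/H$ and $\underline V_t/H$.

Call $k\le n+1$ *live* if episodes $1,\dots,k-1$ of the run were played and met no novel state.

**Lemma 3.** With high probability, for all live $k$, all $t$, all $f\in\mathcal F_{t+1}$ and all known $s$,
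$$\big|(\widehat{\mathbb P}_{tk}-\mathbb P_t)f(s,a)\big|\le w_{tk}(s,a)\Big(\gamma+\sqrt{\gamma\textstyle\sum_{i<k}f(s_{t+1,i})}\Big).$$
Moreover, $|\widehat r_{tk}-r_t|\le\sqrt m\,w_{tk}$ at known states.

*Proof.* As in Proposition 1, $\mathbb P_tf=x_t^\top\theta_f$ at known states, with $\theta_f\in[0,1]^m$. Put $\eta_i=f(s_{t+1,i})-\mathbb P_tf(s_{ti},a_{ti})$. The estimation error equals
$$x_t(s,a)^\top\Sigma_{tk}^{-1}\Big(-\theta_f+\sum_{i<k}\frac{x_{ti}}{w_{ti}}\eta_i\Big).$$
Its absolute value is at most
$$w_{tk}(s,a)\Big(\sqrt m+\sup_{\|u\|_{\Sigma_{tk}}\le1}\sum_{i<k}\frac{u^\top x_{ti}}{w_{ti}}\eta_i\Big).$$
For rewards the noise is zero, which proves the second claim.

Every $u$ in the supremum has $\|u\|\le1$ and $|u^\top x_{ti}|\le w_{ti}$. We may therefore replace the coefficients by $h_i(u)=[u^\top x_{ti}/w_{ti}]_{[-1,1]}$ and take the supremum over the unit ball.

For fixed $u$ and $f$, the terms $h_i(u)\eta_i$ are martingale differences, with $h_i=0$ once a novel state has appeared. They are bounded by $1$ and have conditional variance at most $\mathbb P_tf(s_{ti},a_{ti})$. Write $F=\sum_{i<k}f(s_{t+1,i})$. For fixed $\lambda\in(0,1]$, Lemma 7 gives, with probability $1-2e^{-z}$ and for all live $k$,
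$$\sum_{i<k}h_i(u)\eta_i\le\lambda(2F+2z)+z/\lambda.$$

Take a union bound over $\lambda\in\{1,\frac12,\dots,\frac1n\}$, an $n^{-2}$-net for $u$, and a $\frac1n$-net of $\mathcal F_{t+1}$ in sup norm. Since $|\|x\|_G-\|x\|_{G'}|\le\|G-G'\|^{1/2}$ for $\|x\|\le1$, it suffices to take $z=O(m^2(\iota+\log c_1))$. Passing to the nets changes the sum and $F$ by $O(1)$.

The choice $1/\lambda=\max\{1,\lceil\sqrt{F/z}\rceil\}$ bounds the supremum by $O(z+\sqrt{zF})$. This proves the claim for large $c_1$. ∎

## E Exploration and Pruning

Define an idealized version of $W$. Let $U_{H+1,k}=0$, let $U_{tk}=1$ at novel states, and at known states let
$$U_{tk}(s)=\min\Big\{1,\max_{a\in\mathcal A_t(s)}\big(\beta w_{tk}+\mathbb P_tU_{t+1,k}\big)(s,a)\Big\}.$$
This is nonincreasing in $k$. Write $U_t=U_{t,n+1}$. Backward induction gives $p^\pi\le U_1$ for every policy that uses the run's action sets.

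**Lemma 4 (Fast coverage).** With i.i.d. initial states, with high probability, a complete run satisfies $\mathbb E_{s_1}U_1(s_1)\le\Gamma/n$.

*Proof.* Call $(t,k)$ *accurate* if $|(\widehat{\mathbb P}_{tk}-\mathbb P_t)W_{t+1,k}|\le\beta w_{tk}$ at all known states. If $(\tau,k)$ is accurate for all $\tau\ge t$, backward induction gives
$$U_{tk}\le W_{tk}\le3U_{tk}.\tag{4}$$

Follow episode $i$ from step $t$ onward. Let $Y_{ti}$ be the sum of $3\beta w_{\tau i}$ over the steps before the first novel state, plus $1$ if there is a novel state. Then $0\le Y_{ti}\le4\beta H$. If every step of episode $i$ is accurate, the greedy choice in (2) gives
$$W_{ti}(s_{ti})\le\mathbb E[Y_{ti}\mid\text{history up to }s_{ti}].$$

For live $k$, Lemma 6 gives $\sum_{i<k}Y_{ti}\le12\beta Hm\iota$. Apply Lemma 7(a) for each $t$, and once more for $t=1$ without conditioning on $s_{1i}$. With high probability, whenever $k$ is live and all earlier episodes are accurate,
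$$\sum_{i<k}W_{ti}(s_{ti})\le\Gamma\quad\text{for all }t,\qquad\sum_{i<k}\mathbb E_{s_1}W_{1i}(s_1)\le\Gamma.\tag{5}$$

We now prove accuracy by induction, forward in $k$ and backward in $t$. By (4), monotonicity of $U$, and (5),
$$\sum_{i<k}W_{t+1,k}(s_{t+1,i})\le3\sum_{i<k}U_{t+1,i}(s_{t+1,i})\le3\sum_{i<k}W_{t+1,i}(s_{t+1,i})\le3\Gamma.$$
Lemma 3 bounds the error at $(t,k)$ by $(\gamma+\sqrt{3\Gamma\gamma})w_{tk}$. Since $3\Gamma\gamma=\frac{96}{400}\beta^2$ and $\gamma\le\beta/400$, this is at most $\beta w_{tk}$.

Finally, $U_1\le U_{1i}\le W_{1i}$ for all $i\le n$. So (5) with $k=n+1$ proves the lemma. ∎

**Lemma 5 (Pruning).** Suppose that $\pi^\star$ uses the action sets of a complete run, and that the conclusions of Lemmas 3 and 4 hold. Then $\pi^\star$ survives (3), and every surviving Markov policy $\pi$ satisfies
$$\mathbb E_{s_1}(V_1^\star-V_1^\pi)(s_1)\le256H^2m\iota\,\kappa_n/n.$$

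*Proof.* By Lemma 3, the regression errors in $\overline Q_t$ and $\underline Q_t$ are at most
$$\big(\sqrt m+H\gamma+H\sqrt{\gamma n}\big)w_t\le\kappa_nw_t.$$
Backward induction gives $\underline Q_t\le Q_t^\star\le\overline Q_t$ and $\underline V_t\le V_t^\star\le\overline V_t$. Hence $\pi^\star$ survives.

Let $D_t(s)$ be the maximum of $\overline Q_t-\underline Q_t$ over the run's actions at $s$. Then $\overline V_t-\underline V_t\le D_t\le H$. At known states,
$$\overline Q_t-\underline Q_t\le4\kappa_nw_t+\mathbb P_tD_{t+1}.$$
Put $C=4\kappa_n/\beta\ge H$. Backward induction gives $D_t\le CU_t$. A surviving action therefore satisfies
$$V_t^\star(s)-Q_t^\star(s,a)\le(\overline V_t-\underline V_t)(s)+(\overline Q_t-\underline Q_t)(s,a)\le2CU_t(s).$$

We claim that $V_t^\star-V_t^\pi\le2C(H-t+1)U_t$. This is trivial where $U_t(s)=1$. Elsewhere $\mathbb P_tU_{t+1}(s,\pi_t(s))\le U_t(s)$, so the claim follows from the last display by backward induction. Lemma 4 now gives the bound $2CH\Gamma/n=256H^2m\iota\kappa_n/n$. ∎

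## F Regret Bounds

**Proof of Theorem 1.** Every episode of stage 1 is regular, since none of the earlier states is novel for the current cores. By Lemma 2, at most $c_2dmH\iota^2$ runs end at a novel state. Stage 1 therefore has $\widetilde O(d^2H)$ runs. By Lemma 5 and induction, $\pi^\star$ is never pruned.

A run with $n=1$ costs at most $H$. A run with $n\ge2$ uses policies that survived a complete run of length $n/2$. By Lemma 5, its conditional expected regrets sum to at most
$$512H^2m\iota\,\kappa_N=\widetilde O\big(d^2H^3\sqrt N+d^4H^4\big).$$
By Lemma 7(a), the regret of stage 1 is $\widetilde O(d^4H^4K^{1/3}+d^6H^5)$. The second term is dominated by the first if $K^{1/3}\ge d^2H$. Otherwise the trivial bound $HK\le d^4H^3K^{1/3}$ applies.

If stage 2 is reached, (1) gives
$$V_1^\star-V_1^{\pi_k}\le\big(V_1^{\star,-}-V_1^{\pi_k,-}\big)+Hp^{\pi^\star}.$$
The MDP $M^-$ is normalized and fixed given stage 1. So the first terms sum to at most $R(K,\delta)$ with probability $1-\delta$. Stopping BASE early only removes nonnegative terms.

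By Lemmas 4 and 7(a), the second terms sum to at most $2HK\Gamma/N+H\iota=\widetilde O(d^4H^3K^{1/3})$. The final claim of the theorem follows from $aK^{1/3}\le\sqrt K+a^3$. ∎

**Proof of Theorem 2.** Every episode is regular at every step $t\ge2$. By Lemma 2, there are at most $mJ$ novel states in total, and hence at most $J$ rebuilds. At most $J$ further restarts are due to length, so BASE is started at most $2J+1$ times.

By (1),
$$V_1^\star-V_1^{\pi_k}\le\big(V_1^{\star,+}-V_1^{\pi_k,+}\big)+Hp^{\pi_k}.$$
Each copy of BASE faces a fixed normalized MDP. There are at most $K$ copies, so with probability $1-\delta$ each has regret at most $R(\lceil K/J\rceil,\delta/K)$. Lemma 7(a) gives $\sum_kp^{\pi_k}(s_{1k})\le2mJ+2\iota$, so the last terms contribute $\widetilde O(d^2H^2)$. ∎

## G Lower Bounds

**Proof of Theorem 3(a).** Set
$$B=p=\Big\lfloor\frac{d-3}2\Big\rfloor,\qquad n=\Big\lfloor\frac KB\Big\rfloor,\qquad\rho=\frac1{4H},\qquad\varepsilon=\frac16\sqrt{\frac\rho n}.$$
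The assumption on $K$ gives $n\ge p^2H$.

*The MDP.* The states are $y_1,\dots,y_B$ and two absorbing states $g,z$. The reward is $1$ at $g$ and $0$ elsewhere. The actions are $\{\pm1\}^p$. At step 1 every state stays where it is and the features are indicators, so this step is normalized.

For $t\ge2$, draw independent uniform $b_{t1},\dots,b_{tB}\in\{\pm1\}^p$ and put
$$\tau_{tj}=\sum_{i\le j}4^{-i}b_{ti},\qquad v_{tj}=4^j(\tau_{tB}-\tau_{t,j-1})=\sum_{i\ge j}4^{j-i}b_{ti}.$$
Each coordinate of $v_{tj}$ has the sign of the same coordinate of $b_{tj}$, and magnitude in $[\frac23,\frac43]$.

From $(y_j,a)$, the next state is $g$ with probability $\rho+\varepsilon\langle a,v_{tj}\rangle$, is $z$ with probability $\rho-\varepsilon\langle a,v_{tj}\rangle$, and is $y_j$ otherwise. Since $n\ge p^2H$, we have $\varepsilon|\langle a,v_{tj}\rangle|\le\rho/2$.

*The features.* Give $g$ and $z$ the features $e_{B+1}$ and $e_{B+2}$, and let
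$$\phi_t(y_j,a)=\big(e_j,\ \varepsilon4^ja,\ -\varepsilon4^j\langle a,\tau_{t,j-1}\rangle\big)\in\mathbb R^{B+2}\times\mathbb R^p\times\mathbb R.$$
The first $B$ coordinates of $\psi_t$ are $(1-2\rho)\delta_{y_j}+\rho\delta_g+\rho\delta_z$. The next two are $\delta_g$ and $\delta_z$. The last $p+1$ are $(\tau_{tB},1)(\delta_g-\delta_z)$. Thus Assumption 1 holds in dimension $B+p+3\le d$.

*Information.* The $j$th block of $n$ episodes starts at $y_j$, and any leftover episodes start at $y_B$. We help the learner by revealing all features of $y_j$ when block $j$ begins.

Flip one coordinate of $b_{tj}$. This changes no feature revealed up to the end of block $j$. In block $i\le j$, it changes two transition probabilities at step $t$ by $2\varepsilon4^{i-j}$, and both are at least $\rho/2$. Bounding KL by $\chi^2$, the divergence between the two histories through block $j$ is at most
$$n\sum_{i\le j}\frac{16\varepsilon^2}\rho16^{i-j}\le\frac{18n\varepsilon^2}\rho=\frac12.$$
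By Pinsker's inequality their total variation distance is at most $\frac12$. So in each episode of block $j$, each coordinate of the action planned at $(t,y_j)$ differs from that of $b_{tj}$ with probability at least $\frac14$, on average over $b$.

*Regret.* Whatever the actions, the agent is still at $y_j$ at step $t$ with probability $(1-2\rho)^{t-2}\ge\frac12$. A wrong coordinate there loses at least $\frac43\varepsilon(H-t)$. The average regret is therefore at least
$$Bn\cdot\frac12\cdot\frac p4\cdot\frac43\varepsilon\sum_{t=2}^H(H-t)\ \ge\ \frac{Bp\,H^{3/2}\sqrt n}{648}=\Omega\big(d^{3/2}H^{3/2}\sqrt K\big).$$
Some $b$ attains this average. ∎

Taking $B=1$ instead gives a single initial state and recovers the standard $\Omega(dH^{3/2}\sqrt K)$ bound.

**Proof of Theorem 3(b).** Use the same digits with $p=n=1$, $B=K$, $\rho=\frac12$ and $\varepsilon=\frac16\sqrt\rho$, and make the decision at step 1.

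The agent now never stays at $y_j$, so the indicators $e_j$ can be replaced by one constant coordinate. The features $(1,\varepsilon4^ja,-\varepsilon4^ja\tau_{j-1})$ have dimension 3. At step 2, the states $g,z$ have indicator features.

Again $\frac43\varepsilon\le\rho/2$, and the information bound is unchanged. Each episode loses at least $\frac14\cdot\frac43\varepsilon\ge\frac1{26}$ on average. ∎

One can also use a single public feature map, by labelling $y_j$ with the digits that it reveals. The low-rank identity then holds on the reachable states of each instance.

## H Computational Complexity

CORE makes at most $m+2$ passes over at most $KA$ vectors. The surviving action sets are stored as at most $1+\log_2N$ tests of the form (3), each with its own cores and regression parameters. They are evaluated at a state by applying the tests in order. All value iterations evaluate functions only at visited states. Apart from the calls to BASE, both algorithms therefore use $\mathrm{poly}(d,H,A,K)$ arithmetic operations, comparisons and square roots.

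## I Technical Lemmas

**Lemma 6 (Weighted potential; cf. Woodruff and Yasuda, 2023).** Let $x_1,\dots,x_n\in\mathbb R^q$ have norm at most $1$. Put $\Sigma_1=I$, $w_k=\|x_k\|_{\Sigma_k^{-1}}$ and $\Sigma_{k+1}=\Sigma_k+x_kx_k^\top/w_k$, with $0/0=0$. Then, for all $u$ and $k$,
$$\|u\|_{\Sigma_k}\le\|u\|+\sum_{i<k}|x_i^\top u|,\qquad\|x_k/w_k\|\le k,\qquad\sum_{k\le n}w_k\le4q\log(n+1).$$

*Proof.* For $i<k$ we have $|x_i^\top u|\le w_i\|u\|_{\Sigma_k}$, and also $\|u\|\le\|u\|_{\Sigma_k}$. Hence
$$\|u\|_{\Sigma_k}^2=\|u\|^2+\sum_{i<k}\frac{(x_i^\top u)^2}{w_i}\le\|u\|_{\Sigma_k}\Big(\|u\|+\sum_{i<k}|x_i^\top u|\Big).$$
This proves the first claim and gives $\Sigma_k\preceq k^2I$, which implies the second. For the third, use $\det\Sigma_{k+1}=(1+w_k)\det\Sigma_k$ and $w_k\le2\log(1+w_k)$. ∎

**Lemma 7 (Standard martingale bounds).** Each inequality below holds for all $k$ simultaneously with probability at least $1-e^{-z}$.

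(a) If $Y_i\in[0,b]$ are adapted with conditional means $\bar Y_i$, then
$$\sum_{i\le k}\bar Y_i\le2\sum_{i\le k}Y_i+2bz,\qquad\sum_{i\le k}Y_i\le2\sum_{i\le k}\bar Y_i+bz.$$

(b) If $X_i\in[-1,1]$ are martingale differences with conditional variances $v_i$, and $\lambda\in(0,1]$ is fixed, then
$$\sum_{i\le k}X_i\le\lambda\sum_{i\le k}v_i+z/\lambda.$$

*Proof.* Apply Ville's inequality to the exponential supermartingales given by $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$, and by $e^y\le1+y+y^2$ on $[-1,1]$. ∎
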